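\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thrm}{Theorem}
\newtheorem{prte}[thrm]{Proposition}
\newtheorem{lemma}[thrm]{Lemma}
\newtheorem{cor}[thrm]{Corollary}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\eps}{\varepsilon}

\title{Goodness-of-fit tests for Gaussian linear models with unknown covariance
below the $k\log(p/k)$ sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(Y,X_1,\ldots,X_p)$ be a centred Gaussian vector observed $n$ times. We test that
$Y$ is independent of $X$ against the alternative that its regression on $X$ has at most
$k$ non-zero coefficients. The covariance of $X$ is unknown and arbitrary. Verzelen and
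Villers analysed a multiple Fisher test for $n\gtrsim k\log(ep/k)$ and conjectured that
this condition is minimal. We study the range $(1+\gamma)k\le n\le c_0k\log(p/k)$, where
$\gamma>0$ is fixed, $c_0$ is small and $p\le e^k$. There, their test needs a
signal-to-noise ratio of order $\kappa=(p/k)^{2k/(n-k)}$. We prove that this is optimal
up to constants if $p\ge k^{2+\gamma}$. If $p\le k^{4/3}$, the minimax rate is
$\kappa\,p/n^{3/2}$, up to a factor $\sqrt{\log\kappa}$. Consequently, for $k=p^\beta$
with $3/4\le\beta<1$, the smallest sample size at which a fixed signal-to-noise ratio is
detectable is asymptotic to $k(2-\beta)/(3\beta-2)$. This size is asymptotically sufficient
for every $2/3<\beta<1$, so the conjecture, read as a statement about all tests, is false.
For $1/2<\beta<3/4$ our bounds do not match.
\end{abstract}

\section{Introduction}

We work in the regression model
\begin{equation}\label{model}
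Y=\sum_{i=1}^p\theta_iX_i+\epsilon ,
\end{equation}
where $X\sim\N(0,\Sigma)$, the matrix $\Sigma$ is non singular, and $\epsilon$ is a
centred Gaussian variable with positive variance, independent of $X$. The strength of the
signal is measured by $r:=\theta^t\Sigma\theta/\var(Y|X)$. From $n$ independent copies of
$(Y,X)$, we test ``$\theta=0$'' against the set $\Theta[k,p]$ of vectors with at most $k$
non-zero coordinates.

Verzelen and Villers \cite{VV} introduced a test $T_\alpha$ that runs a Fisher test on
each set of $k$ covariates. Its guarantee holds for \emph{every} $\Sigma$, which need not
be known: $T_\alpha$ detects $r\gtrsim k\log(ep/k)/n$ provided that
\begin{equation}\label{old}
n\gtrsim k\log(ep/k).
\end{equation}
By analogy with the necessary conditions for estimation, they conjectured that
\eqref{old} is minimal for such a guarantee \cite[Section 4.1]{VV}. They also left open
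the minimax rates when $\Sigma$ is unknown \cite[Section 4.2]{VV}. Our aim is to find out
what can be guaranteed for every $\Sigma$ when \eqref{old} fails.

\subsection{Presentation of the main results}

Let $\rho_*^2$ be the smallest value of $r$ that a single test can detect over all
$\Sigma$ and all $\theta\in\Theta[k,p]$ (see Section \ref{sec:minimax}). Fix $\gamma>0$
and assume that $(1+\gamma)k\le n\le c_0k\log(p/k)$ and $p\le e^k$, with $c_0$ small
enough. Set
\begin{equation}\label{kappa}
\kappa:=\Big(\frac pk\Big)^{2k/(n-k)} .
\end{equation}
We prove that
\begin{equation}\label{summary}
\kappa\left(\frac kn\wedge\frac{\sqrt k\,p^{1/4}}{n}\wedge\frac{p}{n^{3/2}}\right)
\ \lesssim\ \rho_*^2\ \lesssim\
\kappa\left(1\wedge\frac{p\sqrt{\log\kappa}}{n^{3/2}}\right),
\end{equation}
with constants depending only on $\gamma$ and on the error probabilities. The two sides
agree up to $\sqrt{\log\kappa}$ when $p\le k^{4/3}$. When $p\ge k^{2+\gamma}$, we show
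that $\rho_*^2\asymp\kappa$. The rate of $T_\alpha$ is of order $\kappa$ in the whole
range. Hence $T_\alpha$ cannot be improved when $p\ge k^{2+\gamma}$, whereas for
$p\le k^{4/3}$ it can be improved by a factor $n^{3/2}/p$, up to $\sqrt{\log\kappa}$, and
no further.

Since the exponent in \eqref{kappa} is exact, these bounds give a sharp constant for the
sample size. If $k=p^{\beta+o(1)}$ with $3/4\le\beta<1$, the smallest $n$ at which a
fixed $r>0$ is detectable satisfies
\[
n_*\sim\frac{2-\beta}{3\beta-2}\,k .
\]
For instance, $n_*\sim5k$ for $k=p^{3/4}$ and $n_*\sim3k$ for $k=p^{4/5}$. The upper
bound on $n_*$ holds for all $2/3<\beta<1$. Thus \eqref{old} is needed by $T_\alpha$, but
it is not needed by the testing problem.

We do not determine the rate for $1/2<\beta<3/4$. Our test is a theoretical tool: like
$T_\alpha$, it involves all sets of $k$ covariates, and we claim no polynomial running
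time.

\subsection{Related work}

The closest result is due to Verzelen \cite{V12}. For $k\le p^{1/3}$ and unknown
variance, he obtained upper and lower bounds of the form
$L_1\frac{k\log p}{n}\exp(L_2\frac{k\log p}{n})$. This confirms the conjecture for such
$k$, and Carpentier and Verzelen \cite{CV21} give a lower bound that covers
$k\le p^{1/2-\gamma}$. The constants $L_2$ are not matched, so a power of $p$ separates
the bounds when $n\asymp k$. For independent covariates and binary coefficients, Reeves,
Xu and Zadik \cite{RXZ} found the related threshold $2k\log(p/k)/\log(1+r)$, for large
$r$ and $k$ below $\sqrt p$.

For $k\ge\sqrt p$, the rate is $\sqrt p/n$ in various regimes where $\Sigma$ is known
\cite{ITV,VG,CCCTW}, or unknown with a spectrum bounded away from zero and infinity
\cite{CV21}. We are not aware of an earlier rate for arbitrary $\Sigma$ when
$k\ge\sqrt p$ and \eqref{old} fails. Verzelen and Gassiat \cite{VG} showed that an
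unknown $\Sigma$ can prevent consistent estimation of $r$ for dense $\theta$, but this
does not bound the rate of testing.

Several ingredients below are borrowed. The test combines the optimal designs of Kiefer
and Wolfowitz \cite{KW} with a regularised Hotelling statistic, as in Chen \emph{et al.}
\cite{CPPW}. Replacing ill-conditioned covariates by suitable combinations of them is a
theme of Kelner \emph{et al.} \cite{KKMR23}. Our lower bound uses a sparse direction of
small variance, a device used for computational lower bounds in \cite{KKMR24,BDT}. The
quantity $\sqrt k\,p^{1/4}$ is the fourth moment threshold found in \cite{CV19} for the
sequence model with unknown variance.

\subsection{Organization of the paper}

Section \ref{sec:approach} explains the approach and defines the rates. The test is built
in Section \ref{sec:test}. Section \ref{sec:rates} states the rates, the lower bounds and
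the minimal sample size. Sections \ref{sec:proof1} and \ref{sec:proof2} contain the
proofs.

\section{Description of the approach}\label{sec:approach}

\subsection{Connection with tests on a Gaussian mean}

Let $\bY\in\R^n$ and $\bX\in\R^{n\times p}$ be the data. We may write
$X=Y\,\Sigma\theta/\var(Y)+Z$, where $Z$ is independent of $Y$ and has the non singular
covariance $\Gamma:=\Sigma-\Sigma\theta\theta^t\Sigma/\var(Y)$. Complete $o_0:=\bY/|\bY|$
into an orthonormal basis $(o_0,\ldots,o_{n-1})$ of $\R^n$ that depends only on $\bY$,
and set $U_i:=\bX^to_i$. Conditionally on $\bY$, these vectors are independent and
\[
U_0\sim\N(\xi,\Gamma),\qquad U_1,\ldots,U_{n-1}\sim\N(0,\Gamma),\qquad
\xi:=|\bY|\,\Sigma\theta/\var(Y).
\]
Since $\theta^t\Gamma\theta=\theta^t\Sigma\theta\,\var(Y|X)/\var(Y)$, any $\theta\neq0$
satisfies
\begin{equation}\label{signal}
\frac{\langle\theta,\xi\rangle^2}{\theta^t\Gamma\theta}=r\,\frac{|\bY|^2}{\var(Y)} .
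\end{equation}
We therefore have to test ``$\xi=0$'' with the help of $n-1$ copies of the noise.

\subsection{Principle of the test and of the lower bound}

This subsection is informal. When \eqref{old} fails, the variances $v^t\Gamma v$ of the
sparse combinations cannot be estimated uniformly. However, the sample never
underestimates them by more than a factor of order $\kappa$. This crude information
suffices to find coordinates in which the noise has total variance at most $\kappa p$ and
the signal has squared length at least of order $nr$. A second batch of observations
damps the leading directions of the noise. Its squared length then fluctuates by about
$\kappa p/\sqrt n$, which gives the rate $\kappa p/n^{3/2}$.

The lower bound shows that both losses can be forced simultaneously. The signal is put in
a sparse direction whose conditional variance is of order $1/\kappa$. This direction is
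hidden among those that have such a small empirical variance by chance. The other
directions are driven by $4n$ latent factors, which create the fluctuation.

\subsection{Minimax rates of testing}\label{sec:minimax}

Fix $\alpha,\delta>0$ with $\alpha+\delta<1$. A test $\psi$ has level $\alpha$ if it
rejects with probability at most $\alpha$ when $\theta=0$, for all $\Sigma$ and
$\var(Y)$. We say that $\psi$ \emph{detects} $r_0$ if it rejects with probability at
least $1-\delta$ for all $\Sigma$, $\var(Y)$ and $\theta\in\Theta[k,p]$ such that
$r\ge r_0$. We set
\[
\rho^2(\psi):=\inf\{r_0:\ \psi\text{ detects }r_0\},\qquad
\rho_*^2:=\inf_\psi\rho^2(\psi),
\]
where $\psi$ ranges over the tests of level $\alpha$. We write $n_*(k,p,r_0)$ for the
smallest $n$ at which some test of level $\alpha$ detects $r_0$.

\subsection{Notations}

The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\preceq$ is the
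usual order on symmetric matrices. The letters $L,L_1,\ldots$ stand for positive
constants that may change at each occurrence. They depend at most on $\alpha$, $\delta$
and $\gamma$.

\section{The testing procedure}\label{sec:test}

\subsection{Description of the procedure}

Let $2\le k\le p$ and $J:=\lceil1/\alpha\rceil$. Choose integers $n_1\ge k$ and
$1\le n_2\le p$ such that $n_1+n_2+J=n-1$. Split $U_1,\ldots,U_{n-1}$ into three batches
of sizes $n_1$, $n_2$ and $J$. Let $\widehat\Gamma_1$ and $\widehat\Gamma_2$ be the
averages of $U_iU_i^t$ over the first and the second batch. The set
\[
\mathcal K:=\{v\in\Theta[k,p]:\ v^t\widehat\Gamma_1v\le1\}
\]
is almost surely compact and spans $\R^p$. Let $M$ maximise the determinant over the
convex hull of $\{vv^t:v\in\mathcal K\}$. This matrix is positive definite, and it is
unique because $\log\det$ is strictly concave. Set
\begin{equation}\label{kappa1}
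d:=n_1-k+1,\qquad
\kappa_1:=\Big(\frac{en_1}{d}\Big)^2\Big[\frac6\delta\binom pk\Big]^{2/d},\qquad
\lambda:=\frac{L_0\kappa_1}{n_2},
\end{equation}
where $L_0\ge1$ depends only on $\delta$ and is fixed in Section \ref{sec:proof1}. Define
\[
Q(u):=u^t\big(\widehat\Gamma_2+\lambda M^{-1}\big)^{-1}u .
\]
The test $S_\alpha$ rejects when $Q(U_0)>Q(U_i)$ for every $U_i$ of the third batch.

\subsection{Level and power of the test}

\begin{thrm}\label{thm:power}
The test $S_\alpha$ has level $\alpha$, and
\[
\rho^2(S_\alpha)\le L(\alpha,\delta)\,\frac{\kappa_1\,p}{n\sqrt{n_2}} .
\]
\end{thrm}

No condition like \eqref{old} is needed here. The first batch should contain almost all
the observations, because $n_1$ enters the exponent of $\kappa_1$.

\section{Detecting non-zero coordinates with few observations}\label{sec:rates}

Fix $\gamma\in(0,1]$. We work under the hypothesis
\[
(H)\qquad\qquad(1+\gamma)k\le n\le c_0\,k\log(p/k)\quad\text{and}\quad p\le e^k,
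\]
where $c_0=c_0(\alpha,\delta,\gamma)>0$ is small enough. It implies
\begin{equation}\label{consH}
k\ge\frac1{c_0},\qquad n\le p,\qquad n\le\frac2\gamma(n-k),\qquad
\frac2{c_0}\le\log\kappa\le\frac{2k}\gamma .
\end{equation}

\subsection{Rates of testing of $T_\alpha$ and $S_\alpha$}

Recall that $T_\alpha$ rejects if, for some set $m$ of $k$ covariates, the Fisher test of
the regression of $\bY$ on $\bX_m$ rejects at level $\alpha/\binom pk$.

\begin{prte}\label{prop:rates}
Assume $(H)$. Then $L_1\kappa\le\rho^2(T_\alpha)\le L_2\kappa$. Moreover, the test
$S_\alpha$ with $n_2=\lceil(n-k)/(4\log\kappa)\rceil$ satisfies
\[
\rho^2(S_\alpha)\le L\,\kappa\,\frac{p\sqrt{\log\kappa}}{n^{3/2}} .
\]
\end{prte}

\subsection{Minimax lower bounds}

\begin{thrm}\label{thm:lower}
Assume $(H)$ and let $R_*:=k\wedge\big(\sqrt k\,p^{1/4}\big)\wedge\big(p/\sqrt n\big)$.
Then
\[
\rho_*^2\ge L\,\kappa\,\frac{R_*}{n}.
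\]
This remains true if $\var(Y)$ is known.
\end{thrm}

If $p\le k^{4/3}$, then $R_*=p/\sqrt n$ and $S_\alpha$ is rate optimal up to
$\sqrt{\log\kappa}$. For sparser alternatives, $T_\alpha$ is rate optimal and independent
covariates already give the lower bound.

\begin{prte}\label{prop:identity}
Assume $(H)$ and $p\ge k^{2+\gamma}$. Then $\rho_*^2\ge L\kappa$. This remains true if it
is known that $\Sigma=I$ and $\var(Y)=1$.
\end{prte}

\subsection{The minimal sample size}

\begin{cor}\label{cor}
Let $p\to\infty$, $k=p^{\beta+o(1)}$ with $0<\beta<1$, and $r_0=p^{o(1)}$. Write
$n_*=n_*(k,p,r_0)$.
\begin{enumerate}
\item If $\beta\ge3/4$, then $n_*/k\to(2-\beta)/(3\beta-2)$.
\item If $\beta>2/3$, then $\limsup n_*/k\le(2-\beta)/(3\beta-2)$.
\item If $1/2<\beta<3/4$, then $\liminf n_*/k\ge(7-6\beta)/(2\beta-1)$.
\item If $\beta\le1/2$, then $n_*/k\to\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
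Fix $b>1$ and take $n=\lceil bk\rceil$. For large $p$, Hypothesis $(H)$ holds with
$\gamma=(b-1)\wedge1$, and $\kappa=p^{2(1-\beta)/(b-1)+o(1)}$. By Proposition
\ref{prop:rates} and Theorem \ref{thm:lower},
\[
\min\Big(0,\frac14-\frac\beta2,1-\frac{3\beta}2\Big)-o(1)\ \le\
\frac{\log\rho_*^2}{\log p}-\frac{2(1-\beta)}{b-1}\ \le\
\min\Big(0,1-\frac{3\beta}2\Big)+o(1).
\]
If the resulting upper exponent of $\rho_*^2$ is negative, then $n_*\le n$ eventually. If
the lower exponent is positive, then $n_*>n$ eventually, since a test may ignore
observations. Solving for $b$ gives the four claims.
\end{proof}

When $n\asymp k$, the rate $k\log(ep/k)/n$ of \cite{VV} is of order $\log p=p^{o(1)}$.
For $\beta>2/3$ it is therefore attained, uniformly in $\Sigma$, with $O(k)$
observations. We do not know whether $O(k)$ observations suffice when
$1/2<\beta\le2/3$. For $n\asymp k$, the two exponents above differ by at most $1/12$.

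\section{Proofs of Theorem \ref{thm:power} and Proposition \ref{prop:rates}}
\label{sec:proof1}

We use three known facts.
\begin{itemize}
\item[(F1)] If $G$ is a standard Gaussian $n_1\times k$ matrix, $n_1\ge k\ge2$ and
$d=n_1-k+1$, its smallest singular value satisfies
$\P(s_{\min}(G)\le x)\le(e\sqrt{n_1}\,x/d)^d$ for $x>0$
(\cite{CD}; see \cite[Proposition A.3]{HMT}).
\item[(F2)] If $\widehat B$ is the empirical covariance of $n_2$ independent $\N(0,B)$
vectors, then $\E\|\widehat B-B\|\le L\big(\sqrt{\|B\|\tr B/n_2}+\tr B/n_2\big)$ with $L$
universal \cite{KL}.
\item[(F3)] If $V\sim\mathrm{Beta}(\frac{n-k}2,\frac k2)$ and $0<x<1$, then
$\P(V\le x\frac{n-k}n)\le(ex)^{(n-k)/2}$ \cite[Lemma 2.2]{DG}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:power}]
If $\theta=0$, the vector $U_0$ and the $J$ vectors of the third batch are i.i.d. and
independent of $Q$. The probability of rejection is thus at most $1/(J+1)\le\alpha$. From
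now on $\theta\in\Theta[k,p]\setminus\{0\}$, and
$\bar\theta:=\theta/(\theta^t\Gamma\theta)^{1/2}$. We discard six events, each of
probability at most $\delta/6$.

\medskip\noindent\textbf{The first batch.}
Restrict the first batch to a set of $k$ coordinates and whiten it by the corresponding
block of $\Gamma$. This gives a standard Gaussian $n_1\times k$ matrix. Apply (F1) with
$x^2=n_1/\kappa_1$ and take a union bound. With probability at least $1-\delta/6$,
\[
v^t\Gamma v\le\kappa_1\,v^t\widehat\Gamma_1v\qquad\text{for all }v\in\Theta[k,p].
\]
As $M$ is a convex combination of matrices $vv^t$ with $v\in\mathcal K$, we get
$\tr(M\Gamma)\le\kappa_1$.

For $v\in\mathcal K$, the derivative of $s\mapsto\log\det((1-s)M+svv^t)$ at $0$ is
$v^tM^{-1}v-p$, and it is non-positive. By homogeneity,
$\bar\theta^tM^{-1}\bar\theta\le p\,\bar\theta^t\widehat\Gamma_1\bar\theta$. With
$\Omega:=\lambda M^{-1}$, we have shown that
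\begin{equation}\label{design}
\tr(\Omega^{-1}\Gamma)\le\frac{n_2}{L_0},\qquad
\bar\theta^t\Omega\bar\theta\le\lambda p\;\bar\theta^t\widehat\Gamma_1\bar\theta .
\end{equation}

\noindent\textbf{The second batch.}
Condition on the first batch and let
$B:=(\Gamma+\Omega)^{-1/2}\Gamma(\Gamma+\Omega)^{-1/2}$. Define $\widehat B$ in the same
way, with $\widehat\Gamma_2$ as the middle factor. We have $\|B\|\le1$ and
$\tr B\le n_2/L_0$. By (F2) and Markov's inequality, we can fix $L_0(\delta)$ so that
$\|\widehat B-B\|\le1/2$ with probability at least $1-\delta/6$. Then
$\widehat\Gamma_2+\Omega\succeq(\Gamma+\Omega)/2$, and
$H:=(\widehat\Gamma_2+\Omega)^{-1}$ satisfies
\begin{equation}\label{noise}
\|\Gamma^{1/2}H\Gamma^{1/2}\|\le2,\qquad\tr(H\Gamma)\le2n_2 .
\end{equation}

\noindent\textbf{The signal.}
The variables $\bar\theta^t\widehat\Gamma_1\bar\theta$ and
$\bar\theta^t\widehat\Gamma_2\bar\theta$ have mean one, and $|\bY|^2/\var(Y)\sim\chi^2_n$.
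Outside three further events, the first two are at most $6/\delta$ and the third is at
least $n/L$. Note that $\lambda p\ge1$, because $n_2\le p$. The Cauchy--Schwarz
inequality, \eqref{signal} and \eqref{design} yield
\[
\Delta:=\xi^tH\xi\ \ge\
\frac{\langle\bar\theta,\xi\rangle^2}{\bar\theta^t(\widehat\Gamma_2+\Omega)\bar\theta}
\ \ge\ \frac{rn}{L(1+\lambda p)}\ \ge\ \frac{r\,n\,n_2}{L_1\kappa_1p}.
\]

\noindent\textbf{The comparison.}
Condition on $\bY$ and on the first two batches, and let $U_i$ belong to the third one.
The difference $Q(U_0)-Q(U_i)$ has mean $\Delta$. By \eqref{noise}, its variance is
\[
4\tr\big[(H\Gamma)^2\big]+4\,\xi^tH\Gamma H\xi\le16n_2+8\Delta .
\]
By Chebyshev's inequality, $S_\alpha$ accepts with conditional probability at most
$J(16n_2+8\Delta)/\Delta^2$. This is at most $\delta/6$ once
$\Delta\ge L(\alpha,\delta)\sqrt{n_2}$, which proves the theorem.
\end{proof}

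\begin{proof}[Proof of Proposition \ref{prop:rates}]
\textbf{The test $S_\alpha$.} By \eqref{consH}, we have $n_2\le p$ and
$d=n-k-J-n_2\ge(n-k)/2$ if $c_0$ is small. Since $\binom pk\le(ep/k)^k$,
\[
\kappa_1\le L\,\kappa^{(n-k)/d}=L\,\kappa\exp\Big(\frac{(J+n_2)\log\kappa}{d}\Big).
\]
The argument of the exponential is at most $1/2+2(J+1)\log\kappa/(n-k)$, which is bounded
by \eqref{consH}. Thus $\kappa_1\le L\kappa$. As $n_2\ge n/(L\log\kappa)$, Theorem
\ref{thm:power} gives the result.

\medskip\noindent\textbf{The test $T_\alpha$.}
Let $\Pi_m$ be the projection onto the span of $\bX_m$ and
$V_m:=|\bY-\Pi_m\bY|^2/|\bY|^2$. The test rejects when $\min_mV_m<x_\alpha$, where
$x_\alpha$ is the quantile of order $\alpha/\binom pk$ of
$\mathrm{Beta}(\frac{n-k}2,\frac k2)$. By (F3), $x_\alpha\ge1/(L\kappa)$. This
distribution is stochastically smaller than $\mathrm{Beta}(\frac{n-k}2,1)$, whose
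distribution function is $x^{(n-k)/2}$. Since $\binom pk\ge(p/k)^k$, we also have
$x_\alpha\le1/\kappa$.

If $m$ contains the support of $\theta$, then $|\bY-\Pi_m\bY|^2/\var(Y|X)\sim\chi^2_{n-k}$
and $|\bY|^2/\var(Y|X)\sim(1+r)\chi^2_n$. Hence, with probability larger than
$\delta\vee(1-\delta)$,
\begin{equation}\label{Vm}
\frac1{L(1+r)}\le V_m\le\frac L{1+r}.
\end{equation}
The right inequality gives $\rho^2(T_\alpha)\le L_2\kappa$.

For the converse, let $\Lambda$ be a $p\times k$ matrix whose $k\times k$ minors are all
non-zero. Take $X=\Lambda f+\tau h$, where $f$ and $h$ are independent standard Gaussian
vectors and $\tau>0$. Let $\var(\epsilon)=1$, and let $\theta$ be the positive multiple of
the first basis vector for which $r=L_1\kappa$. As $\tau\to0$, all the $\Pi_m$ converge
almost surely to the same projection, so all the $V_m$ have the same limit. This limit
satisfies \eqref{Vm}, for the same reason as above. If $L_1$ and then $c_0$ are small, it
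exceeds $1/\kappa$ with probability larger than $\delta$. For small $\tau$, the power of
$T_\alpha$ is then less than $1-\delta$.
\end{proof}

\section{Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:identity}}
\label{sec:proof2}

We argue by contradiction. If Theorem \ref{thm:lower} failed for every choice of $c_0$
and $L$, there would be a sequence of triples $(k,n,p)$ with
\begin{equation}\label{seq}
n\ge(1+\gamma)k,\qquad p\le e^k,\qquad\omega:=\frac{n}{k\log(p/k)}\to0,
\end{equation}
along which a test of level $\alpha$ detects some $r_0=o(\kappa R_*/n)$. For Proposition
\ref{prop:identity} we would have $p\ge k^{2+\gamma}$ and $r_0=o(\kappa)$. Since
$\alpha<1-\delta$, it suffices to find a mixture of null distributions and a mixture of
alternatives with $r\ge r_0$ whose total variation distance tends to zero. All limits are
taken along this sequence.

We may assume that $k$ divides $p$. Indeed, we can use only
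$k\lfloor p/k\rfloor\ge p/2$ covariates and let the others be independent standard
normal variables. This changes $\kappa$ and $R_*$ by bounded factors, and it preserves
the assumptions after halving $\gamma$. Put $q:=k/p$. By \eqref{seq},
\[
k\to\infty,\qquad q\to0,\qquad n/p\to0,\qquad\kappa\to\infty,\qquad
\log\kappa\le2k/\gamma .
\]

\subsection{A prior on sparse directions}

Split the $p$ coordinates into $k$ groups of size $1/q$. Let $\zeta_1,\ldots,\zeta_k$ be
independent and uniform on $[-1,1]$, and set $w_i:=1+(\zeta_i-\zeta_{i+1})/4$, with
indices modulo $k$. Then $w_i\in[1/2,3/2]$ and $\sum_iw_i=k$. In group $i$, choose a
coordinate uniformly and give it the value $\pm\sqrt{w_i/k}$ with a uniform sign. All
these choices are independent. We obtain a unit vector $v\in\Theta[k,p]$, whose
distribution we call $\nu$.

The amplitudes have $k-1$ continuous degrees of freedom and stay away from zero. These
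two properties produce the exponent $2k/(n-k)$.

\begin{lemma}\label{lem:overlap}
Let $v,v'$ be independent with distribution $\nu$, let $c:=\langle v,v'\rangle$ and
$\varphi(y):=\log\E e^{yc}$. For $k\ge4$,
\begin{align}
\varphi(y)&\le\frac{y^2}{2p}+\frac{Ly^4}{pk^2}&&\text{if }|y|\le2k,\label{mgf1}\\
\varphi(y)&\le\frac{5\omega y^2}{n}\wedge\Big(kq\,e^{3|y|/(2k)}\Big)
&&\text{if }y\in\R,\label{mgf2}\\
\P(1-|c|\le x)&\le L^k\,q^{k(1-2x)}\,x^{(k-1)/2}&&\text{if }0<x\le1/4.\label{ball}
\end{align}
\end{lemma}

\begin{proof}
Let $x_i:=y\sqrt{w_iw_i'}/k$, so that $|x_i|\le3|y|/(2k)$. Averaging over positions and
signs gives
\begin{equation}\label{prod}
\E[e^{yc}\mid w,w']=\prod_{i=1}^k\big[1+q(\cosh x_i-1)\big].
\end{equation}
If $|y|\le2k$, the logarithm of this product is at most
$\frac{y^2}{2pk}\sum_iw_iw_i'+Ly^4/(pk^2)$. Moreover,
$\sum_iw_iw_i'=k+\frac14\sum_i\zeta_i(w_i'-w_{i-1}')$. By Hoeffding's lemma, the last sum
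contributes a factor at most $\exp(y^4/(128p^2k))$ to the expectation. As $k\le p$, this
proves \eqref{mgf1}.

The second bound in \eqref{mgf2} is immediate from \eqref{prod}. The first one follows
from
\[
\log\big[1+q(\cosh x-1)\big]\le\frac{2x^2}{\log(1/q)} .
\]
Indeed, the left side is at most $\sqrt q\,x^2/2$ when $|x|\le\frac12\log(1/q)$, and it
is always at most $|x|$.

Let $\mathcal I$ be the set of groups in which $v$ and $v'$ use the same coordinate. It is
independent of $(w,w')$, and $|\mathcal I|$ is binomial with parameters $k$ and $q$. We
have
\[
2(1-|c|)=|v-v'|^2\wedge|v+v'|^2\ \ge\
\frac{k-|\mathcal I|}k+\frac1{6k}\sum_{i\in\mathcal I}(w_i-w_i')^2 .
\]
Thus $1-|c|\le x$ forces $|\mathcal I|\ge s:=\lceil k(1-2x)\rceil$, an event of
probability at most $2^kq^{k(1-2x)}$. It also forces the first $s-1$ of the $w_i$,
$i\in\mathcal I$, to lie in a ball of radius $\sqrt{12xk}$ determined by $w'$.

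List these $s-1$ indices in cyclic order, starting just after an index that is not among
them. Each $w_i$ then involves a variable $\zeta_{i+1}$ that the previous ones do not, so
their joint density is at most $2^{s-1}$. Since $s-1\ge k/4$, the ball has volume at most
$(Lx)^{(s-1)/2}$. Finally $x^{(s-1)/2}\le x^{(k-1)/2}x^{-kx}\le x^{(k-1)/2}e^{k/e}$, and
\eqref{ball} follows.
\end{proof}

\subsection{Hiding a direction of small variance}

Let $a\in\R^n$, $R:=|a|^2$, and let $\Xi$ be an $n\times n$ covariance matrix. Let $P_0$
be the distribution of a standard Gaussian $n\times p$ matrix $G$. Let $P_v$ be the
distribution of
\[
G(I-vv^t)+xv^t,\qquad x\sim\N(a,\Xi)\text{ independent of }G .
\]
Finally, let $\widetilde P$ be the distribution of an $n\times p$ matrix with independent
$\N(0,I+aa^t/p)$ columns. The next lemma says that, after mixing over $v$, only this small
increase of the column covariance remains visible.

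\begin{lemma}\label{lem:core}
There is a constant $K=K(\gamma)\ge1$ with the following property. Assume \eqref{seq},
$(K/\kappa)I\preceq\Xi\preceq I$, and one of the conditions
\[
\text{(i) }R=o(R_*),\qquad\qquad\text{(ii) }p\ge k^{2+\gamma}\text{ and }R\le2n .
\]
Then the total variation distance between $\int P_v\,d\nu(v)$ and $\widetilde P$ tends to
zero.
\end{lemma}

The sequences $a$ and $\Xi$ are arbitrary subject to these conditions, so the convergence
is uniform in them.

\begin{proof}
It is enough to show that $\E\,\Psi(v,v')\le1+o(1)$, where
$\Psi(v,v'):=\int dP_v\,dP_{v'}/d\widetilde P$. Set $\eps:=K/\kappa$, $t:=R/p$ and
$t':=t/(1+t)$. We have
\begin{equation}\label{small}
t\sqrt n\to0,\qquad t^2R\to0 .
\end{equation}
In case (i), this follows from $R=o(p/\sqrt n)$ and $R^2=o(k\sqrt p)$, which give
$t^2R=o(k/\sqrt{np})$. In case (ii), it follows from $n\le k\log p=o(\sqrt p)$.

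\medskip\noindent\textbf{Computation of $\Psi$.}
Let $\ell_a$ be the density of $\N(a,\Xi)$ with respect to $\N(0,I)$. Let $z:=G^ta/|a|$,
using any unit vector in place of $a/|a|$ if $a=0$. Then
\[
\frac{dP_v}{dP_0}(G)=\ell_a(Gv),\qquad
\frac{dP_0}{d\widetilde P}(G)=(1+t)^{p/2}e^{-t'|z|^2/2}.
\]
Almost surely $|c|<1$. Let $\Pi$ be the projection onto the span of $v$ and $v'$. Under
$P_0$, the vector $z-\Pi z$ is standard Gaussian in dimension $p-2$ and independent of
$G\Pi$. Since $(1+t)/(1+t')\le e^{t^2}$, integrating it out gives
\[
\Psi(v,v')\le e^{pt^2/2+t}\;\E_0\Big[\ell_a(Gv)\,\ell_a(Gv')\,e^{-t'|\Pi z|^2/2}\Big].
\]
Expanding $|\Pi z-\sqrt R(v+v')|^2\ge0$ yields
$|\Pi z|^2/2\ge\langle a,Gv\rangle+\langle a,Gv'\rangle-R(1+c)$. With
$\bar a:=(I-t'\Xi)a$, we also have
\[
\ell_a(x)e^{-t'\langle a,x\rangle}=e^{-t'R+t'^2a^t\Xi a/2}\,\ell_{\bar a}(x).
\]
Work in an eigenbasis of $\Xi$ and write its eigenvalues as $1-s_j$, with
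$0\le s_j\le1-\eps$. The pairs $((Gv)_j,(Gv')_j)$ are independent standard Gaussian pairs
with correlation $c$. A two-dimensional Gaussian integral gives
\[
\E_0\big[\ell_{\bar a}(Gv)\ell_{\bar a}(Gv')\big]
=\prod_{j=1}^n\frac{1}{\sqrt{1-c^2s_j^2}}\exp\Big(\frac{c\,\bar a_j^2}{1+cs_j}\Big)
\le D(c)\,e^{c|\bar a|^2},
\]
where $D(c):=[1-(1-\eps)^2c^2]^{-n/2}$. Here we used $c/(1+cs_j)\le c$, which holds for
both signs of $c$.

Set $R':=t'R+|\bar a|^2$, so that $0\le R'\le(1+t)R$. We gather the previous displays and
use $t'R\ge pt^2-t^2R$ and \eqref{small}:
\begin{equation}\label{Psi}
\Psi(v,v')\le e^{pt^2/2+t-t'R+t^2R}\,D(c)\,e^{R'c}
\le e^{-R^2/(2p)+o(1)}\,D(c)\,e^{R'c}.
\end{equation}

\noindent\textbf{Overlaps $|c|\le3/4$.}
Here $D(c)\le e^{2nc^2}=\E_g\,e^{2\sqrt n\,gc}$, where $g$ is standard normal. With
$u:=2\sqrt n\,g$,
\[
\E\big[D(c)e^{R'c}\mathbf 1_{|c|\le3/4}\big]\le\E_g\,e^{\varphi(R'+u)} .
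\]
We claim that, uniformly in $g$,
\begin{equation}\label{claim}
\varphi(R'+u)\le\frac{R^2}{2p}+o(1)(1+g^2).
\end{equation}
In case (i), $R'\le k$ eventually. If $|u|\le k$, then \eqref{mgf1} gives
\[
\varphi(R'+u)\le\frac{R'^2}{2p}+\frac{R'|u|}p+\frac{Lu^2}p+\frac{LR'^4}{pk^2}.
\]
The claim follows from \eqref{small}, $n/p\to0$ and $R^4=o(pk^2)$. If $|u|>k$, then
$|R'+u|\le2|u|$ and \eqref{mgf2} gives $\varphi(R'+u)\le80\,\omega g^2$.

In case (ii), $R'\le3n$ eventually, and the bound $80\,\omega g^2$ holds when $|u|>3n$.
If $|u|\le3n$, then \eqref{mgf2} gives $\varphi(R'+u)\le kq\,e^{9n/k}=kq\cdot q^{-9\omega}$.
This tends to zero, because $p\ge k^{2+\gamma}$ implies $kq\le q^{\gamma/(1+\gamma)}$.

Thus \eqref{claim} holds. By \eqref{Psi}, these overlaps contribute at most $1+o(1)$ to
$\E\,\Psi$.

\medskip\noindent\textbf{Overlaps $|c|>3/4$.}
Here we use $e^{R'c}\le e^{3n}$ and $D(c)\le[\eps\vee(1-|c|)]^{-n/2}$. Let
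$\mathcal X:=\{(2^l\eps)\wedge\frac14:\ l\ge0\}$. Then
\[
\E\big[D(c)e^{R'c}\mathbf 1_{|c|>3/4}\big]
\le e^{3n}\sum_{x\in\mathcal X}(x/2)^{-n/2}\,\P(1-|c|\le x).
\]
Since $K\ge1$ and $\log\kappa\le2k/\gamma$, both $|\mathcal X|$ and $x^{-1/2}$ are at most
$L^n$. By \eqref{ball} and the identity $q^k=\kappa^{-(n-k)/2}$, the right side is at most
\[
L^n\max_{\eps\le x\le1/4}\big[x\,\kappa^{1-2x}\big]^{-(n-k)/2},
\]
where $L$ depends only on $\gamma$. The function $x\mapsto x\kappa^{1-2x}$ is log-concave,
so its minimum is attained at an endpoint. Its value at $\eps$ is $K\kappa^{-2\eps}\to K$,
and its value at $1/4$ tends to infinity. The bound is thus eventually at most
$L^n(K/2)^{-(n-k)/2}$. As $n\le2(n-k)/\gamma$, it tends to zero if $K(\gamma)$ is large
enough.
\end{proof}

\subsection{End of the proofs}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{The two mixtures.} Let $r_0=o(\kappa R_*/n)$. Set $\sigma^2:=4K/\kappa$ and
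$\mu^2:=r_0\sigma^2$, so that $n\mu^2=o(R_*)$. The random parameters are $v\sim\nu$ and an
independent standard Gaussian $p\times4n$ matrix $W$. Let $Y$, $e\in\R$, $f\in\R^{4n}$ and
$h\in\R^p$ be independent and standard Gaussian. For $\tau>0$, define
\begin{align*}
\text{null:}\qquad X&=\frac{Wf}{\sqrt{4n}}+\tau h,\\
\text{alternative:}\qquad X&=(I-vv^t)\Big(\frac{Wf}{\sqrt{4n}}+\tau h\Big)+(\mu Y+\sigma e)\,v .
\end{align*}
Given $(v,W)$, both are instances of \eqref{model} with a non singular $\Sigma$ and
$\var(Y)=1$. Under the null, $\theta=0$. Under the alternative, $(I-vv^t)X$ is independent
of $(Y,\langle v,X\rangle)$. Hence $\theta=\mu v/(\mu^2+\sigma^2)$ belongs to
$\Theta[k,p]$, and $r=\mu^2/\sigma^2=r_0$.

Let $F$ be the $n\times4n$ matrix of the $n$ copies of $f$, and let $A:=FF^t/(4n)$.
Condition on $(\bY,F,v)$ and integrate over $W$. The $n$ copies of
$Wf/\sqrt{4n}+\tau h$ then form a matrix with independent $\N(0,A+\tau^2I)$ columns.
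Since $A$ is almost surely non singular, both mixtures converge in total variation as
$\tau\to0$, by Scheff\'e's lemma and dominated convergence. We may choose $\tau$ as small
as we like for each $(k,n,p)$, so it suffices to compare the mixtures at $\tau=0$.

\medskip\noindent\textbf{Removing the sparse direction.}
With probability tending to one, $|\bY|^2\le2n$ and the singular values of $F$ lie in
$[\sqrt n/2,7\sqrt n/2]$ \cite[Theorem II.13]{DS}. In that case
$I/16\preceq A\preceq4I$. Fix such a pair $(\bY,F)$. Under the alternative,
$A^{-1/2}\bX$ has distribution $\int P_v\,d\nu(v)$ with
\[
a=\mu A^{-1/2}\bY,\qquad\Xi=\sigma^2A^{-1}.
\]
We have $R\le32n\mu^2=o(R_*)$ and, eventually, $(K/\kappa)I\preceq\Xi\preceq I$. By Lemma
\ref{lem:core}, the alternative mixture is within $o(1)$ of the distribution in which,
given $(\bY,A)$, the columns of $\bX$ are independent and $\N(0,A^+)$, where
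\[
A^+:=A+\frac{\mu^2}{p}\,\bY\bY^t .
\]

\noindent\textbf{Absorbing the increase of variance.}
The null mixture has the same description, with $A$ in place of $A^+$. It remains to
compare the distributions of $A$ and $A^+$ given $\bY$, when $|\bY|^2\le2n$. By rotation
invariance, we may assume that $\bY$ is along the first basis vector. Then $4nA^+$ is
obtained by adding $y:=4n\mu^2|\bY|^2/p$ to the first diagonal entry of the Wishart matrix
$4nA$.

The Schur complement associated with this entry has distribution $\chi^2_{3n+1}$ and is
independent of all the other entries \cite[Theorem 3.2.10]{Mu}. Its density is unimodal
and bounded by $L/\sqrt n$. A translation by $y$ therefore moves its distribution by at
most
\[
\frac{Ly}{\sqrt n}\le\frac{8L\,n\mu^2}{p/\sqrt n}=o(1)
\]
in total variation. The distance between the two mixtures tends to zero, as required.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:identity}]
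Let $\sigma^2:=K/\kappa$ and $\mu^2:=1-\sigma^2$. With the notation above, take $X=h$
under the null and $X=(I-vv^t)h+(\mu Y+\sigma e)v$ under the alternative, where
$v\sim\nu$. In both cases $\Sigma=I$ and $\var(Y)=1$. Under the alternative,
$\theta=\mu v$ and $r=\kappa/K-1$, which eventually exceeds any $r_0=o(\kappa)$.

Given $\bY$ with $|\bY|^2\le2n$, apply case (ii) of Lemma \ref{lem:core} with $a=\mu\bY$
and $\Xi=\sigma^2I$. The distribution of $\bX$ is within $o(1)$ of $\widetilde P$. The
$\chi^2$ divergence of $\widetilde P$ from $P_0$ equals $(1-R^2/p^2)^{-p/2}-1$. It tends
to zero because $R\le2n=o(\sqrt p)$.
\end{proof}

\end{document}
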